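# STRONG REGULARITY AND THE MARGINAL MINIMAX THEOREM FOR BOUNDED CONCAVE-CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49J35, 46B22, 46A55.

Throughout this note, $X$ and $Y$ are nonempty convex subsets of real Hausdorff locally convex spaces. A function $f$ on $X\times Y$ has a *saddle value* when $\sup_X\inf_Y f=\inf_Y\sup_X f$. It is *marginally u.s.c./l.s.c.* when, for all open sets $U\subset X$ and $V\subset Y$, the function $\inf_{y\in V}f(\cdot,y)$ is upper semicontinuous and $\sup_{x\in U}f(x,\cdot)$ is lower semicontinuous.

Bassanezi and Greco [2] showed that this condition can replace separate semicontinuity in Sion's theorem [9] on quasi-concave-convex functions, provided that one of the two sets is compact and finite-dimensional. Weakened semicontinuity assumptions were studied further in [5] and [6].

We determine how far finite-dimensionality can be relaxed when $f$ is bounded and *concave-convex*, that is, concave in $x$ and convex in $y$. Say that a compact convex set $X$ has *property* (M) if, for every convex set $Y$, every bounded, concave-convex, marginally u.s.c./l.s.c. function on $X\times Y$ has a saddle value. If this is required only for compact $Y$, we speak of *property* (M$_c$).

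The answer involves the geometry of Banach spaces. A *body* in a dual Banach space $E^*$ is a weak\* compact convex set with nonempty norm interior, carrying the weak\* topology. A *slice* of a bounded convex set $C\subset E$ is a nonempty set $\{c\in C:\langle c,x\rangle<\alpha\}$, where $x\in E^*$. The space $E$ is *strongly regular* [4] if each of its nonempty closed bounded convex subsets has convex combinations of slices of arbitrarily small diameter. Every space with the Radon–Nikodým property is strongly regular.

One source of counterexamples is the following observation.

$(*)$ *Let $X$ be a body in $E^*$ and let $Y$ be a convex set of linear forms on $E^*$, with the topology of pointwise convergence. If $Y$ has the same pointwise closure as some $C\subset E$, then $f(x,y)=y(x)$ is marginally u.s.c./l.s.c.*

Indeed, $f$ is continuous in $y$. Moreover, for every open set $W$ of linear forms, $\inf_{y\in Y\cap W}y(x)=\inf_{c\in C\cap W}\langle c,x\rangle$, which is weak\* upper semicontinuous in $x$.

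**Example 1.** Let $X$ be the unit ball of $\ell^1=c_0^*$, and let $Y$ consist of the sequences in $[-1,1]^{\mathbb N}$ that are eventually equal to $1$. Then $(*)$ applies to $f(x,y)=\sum x_ny_n$, with $C$ the unit ball of $c_0$. Here $\sup_X\inf_Yf=0$ and $\inf_Y\sup_Xf=1$. $\square$

**Example 2.** Let $X$ be a body in an infinite-dimensional $E^*$, with $0$ in its norm interior. Let $Y=y_0+E$, where $y_0$ is an unbounded linear form on $E^*$. Both $E$ and $Y$ are pointwise dense among all linear forms, so $(*)$ applies. Here $\sup_X\inf_Yf=0$ and $\inf_Y\sup_Xf=+\infty$. Thus boundedness cannot be dropped on any infinite-dimensional body. The function $\arctan f$ shows that "concave-convex" cannot be weakened to "quasi-concave-convex" either. $\square$

**Characterization Theorem.** *A compact convex set has property* (M) *if and only if it is affinely homeomorphic to a body in the dual of a strongly regular Banach space. On every body in the dual of a space that is not strongly regular,* (M) *fails for a bounded function that is affine in each variable and continuous in $y$.*

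When both sets are compact the threshold moves, and we bound it from both sides. A bounded convex set is *slicely countably determined* (SCD) if it has a sequence of slices such that every slice contains one of them. A separable Banach space is SCD if all its nonempty bounded convex subsets are. Separable strongly regular spaces and separable spaces without copies of $\ell^1$ are SCD, while $C[0,1]$ and $L^1[0,1]$ are not (see [1]).

**Compact Case Theorem.** *A compact convex set with property* (M$_c$) *is affinely homeomorphic to a body. For a body $X$ in $E^*$:*

(a) *if $E$ is strongly regular or contains no isomorphic copy of $\ell^1$, then $X$ has* (M$_c$);

(b) *if $E$ is separable and not SCD, then $X$ does not have* (M$_c$).

For instance, the Hilbert cube $[-1,1]^{\mathbb N}$, being the unit ball of $(\ell^1)^*$, has (M). The unit ball of $\ell^1=c_0^*$ has (M$_c$) but not (M). The unit ball of $L^\infty[0,1]$ has neither property. We do not obtain an exact description of (M$_c$).

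A classical result of this converse type is Simons' characterization of weak compactness by a minimax inequality [8]. Our proof rests on a characterization of strong regularity in the bidual, the Density Theorem below. One half of it follows at once from the memoir of Ghoussoub, Godefroy, Maurey and Schachermayer [4]. The other half provides the counterexamples and needs two lemmas.

We regard $E$ as a subspace of $E^{**}$ and write $B_E$ for its unit ball. The following known results will be used.

- **(F1)** If $E$ is strongly regular and $C\subset E$ is closed, bounded and convex, then every ball centred at a point of $C$ contains a convex combination of slices of $C$ [4, Proposition III.5 and Corollary III.7].
- **(F2)** If $E$ contains no copy of $\ell^1$, then every nonempty weak\* compact convex subset of $E^*$ has convex combinations of weak\* slices of arbitrarily small diameter [4, Corollary VI.18].
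- **(F3)** A bounded convex set is SCD if it has countably many nonempty relatively weakly open subsets such that every slice contains one of them [1, Propositions 2.2 and 2.18].
- **(F4)** If $Y$ is compact, then every real concave-convex function on $X\times Y$ that is lower semicontinuous in $y$ has a saddle value [3].

**Lemma 1.** *Let $E$ be separable and let $C\subset E$ be a nonempty bounded convex set that is not SCD. Then there are $a\in C$, $\delta>0$, a nonempty weak\* compact set $Q\subset B_{E^*}$, and points $u_z$ $(z\in E^*)$ in the weak\* closure of $C$ in $E^{**}$, such that:*

(i) *$\langle u_z,z\rangle=\inf_{c\in C}\langle c,z\rangle$ for every $z\in E^*$;*

(ii) *for every finite $Z\subset E^*$, the set $\{x\in Q:\langle u_z-a,x\rangle\ge\delta\text{ for all }z\in Z\}$ is weak\* dense in $Q$.*

**Proof.** Let $(e_k)$ be norm dense in $C$, and let $W$ range over the nonempty relatively weakly open subsets of $C$. For $a\in C$ and $\delta>0$ put
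$$F(a,\delta,W)=\{x\in B_{E^*}:\langle c-a,x\rangle\le\delta\text{ for all }c\in W\}.$$
Suppose that, for each $k$ and each rational $\delta>0$, countably many sets $F(e_k,\delta,W)$ cover $B_{E^*}$. Given a slice $\{c\in C:\langle c,x\rangle<\alpha\}$ with $\|x\|\le1$, choose $k$ and $\delta$ with $\langle e_k,x\rangle+\delta<\alpha$. The slice contains every $W$ for which $x\in F(e_k,\delta,W)$. By (F3), $C$ would be SCD.

Hence there are $a$ and $\delta$ for which no countable family of sets $F(W)=F(a,\delta,W)$ covers $B_{E^*}$. After a translation, $a=0$.

Remove from the compact metrizable space $B_{E^*}$ every open set that can be covered by countably many $F(W)$. By the Lindelöf property, the removed part is itself so covered. The remainder $Q$ is therefore nonempty and compact, and no nonempty open subset of $Q$ lies in any $F(W)$. In other words, for every $W$ and every nonempty open $U\subset Q$, there are $c\in W$ and $x\in U$ with $\langle c,x\rangle>\delta$.

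We can then replace $W$ by $\{c\in W:\langle c,x\rangle>\delta\}$ and repeat with another $U$. It follows that, for every finite family $\mathcal U$ of nonempty open subsets of $Q$, the set
$$D(\mathcal U)=\{c\in C:\sup_{x\in U}\langle c,x\rangle>\delta\text{ for all }U\in\mathcal U\}$$
is weakly dense in $C$. By Mazur's theorem, its convex hull is norm dense in $C$.

Let $(U_n)$ be a base of nonempty open subsets of $Q$, and put $\mathcal U_1=\{U_1\}$. Given $\mathcal U_n$, choose a finite set $D_n\subset D(\mathcal U_n)$ with
$$\operatorname{dist}(e_k,\operatorname{conv}D_n)<1/n\qquad(k\le n).\tag{1}$$
Let $\mathcal U_{n+1}$ consist of $U_{n+1}$ and the nonempty sets $\{x\in U:\langle c,x\rangle>\delta\}$, where $U\in\mathcal U_n$ and $c\in D_n$. By compactness, for every $k$ and every choice of points $c_n\in D_n$,
$$\text{some }x\in\overline{U_k}\text{ satisfies }\langle c_n,x\rangle\ge\delta\text{ for all }n\ge k.\tag{2}$$

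Since $E^*$ has at most the cardinality of the continuum, there are infinite sets $N_z\subset\mathbb N$ $(z\in E^*)$ with finite pairwise intersections. Let $c_n^z$ minimize $\langle\cdot,z\rangle$ on $D_n$, and let $u_z$ be a weak\* cluster point of $(c_n^z)_{n\in N_z}$. Then (1) gives (i).

If $Z$ is finite, we can choose $c_n\in D_n$ so that, for each $z\in Z$, $c_n=c_n^z$ for all large $n\in N_z$. By (2), the set in (ii) meets every $\overline{U_k}$, and so it is dense. $\square$

For an operator $T:L^1(\Omega,P)\to E$ and a set $J$ of positive measure, write $b(J)=T(1_J)/P(J)$. Thus $\langle b(J),x\rangle$ is the mean of $T^*x$ over $J$. The method of the next lemma, which passes from slices to the oscillation of the functions $T^*x$, comes from [4].

**Lemma 2.** *Suppose that $E$ is not strongly regular. Then there are a probability space $(\Omega,P)$, a bounded operator $T:L^1(\Omega,P)\to E$ with separable range, a set $A$ of positive measure and $\eta>0$ with the following property. For any sets $J_1,\dots,J_n\subset A$ of positive measure, some $z\in B_{E^*}$ satisfies*
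$$\operatorname*{ess\,sup}_{J_k}T^*z>\langle b(A),z\rangle+\eta\qquad(k=1,\dots,n).$$

**Proof.** Take a bounded convex set $D\ni0$ and $\delta>0$ such that all convex combinations of slices of $D$ have diameter greater than $8\delta$. Every slice of a finite power $D^N$ contains a product of slices of $D$. Hence it contains a tuple whose arithmetic mean has norm greater than $4\delta$. By the Hahn–Banach theorem, every element of $D^N$ is a norm limit of averages of such tuples.

Starting from $a_\emptyset=0$, we can therefore choose integers $L_n$ and points $a_\sigma\in D$, indexed by $\sigma\in\Sigma_n=\prod_{k\le n}\{1,\dots,L_k\}$, such that
$$\Big\|a_\sigma-\frac1{L_n}\sum_{l=1}^{L_n}a_{\sigma l}\Big\|<2^{-n}\delta\quad(\sigma\in\Sigma_{n-1}),\qquad
\Big\|\frac1{|\Sigma_{n-1}|}\sum_{\sigma\in\Sigma_{n-1}}a_{\sigma l}\Big\|>4\delta\quad(l\le L_n).$$
Give $\Omega=\prod_n\{1,\dots,L_n\}$ the product $P$ of the uniform measures, and put $g_n(\omega)=a_{(\omega_1,\dots,\omega_n)}$. By the first inequality, the means of $g_n$ over the cylinder determined by $\sigma$ converge to a point within $\delta$ of $a_\sigma$. The $g_n$ are uniformly bounded, so $T\varphi=\lim_n\int\varphi g_n\,dP$ defines a bounded operator with separable range.

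We have $\|T1\|\le\delta$ and $\|b(\{\omega_n=l\})\|>3\delta$. Replacing $T\varphi$ by $T\varphi-(\int\varphi\,dP)\,T1$, we obtain
$$T1=0,\qquad\|b(\{\omega_n=l\})\|>2\delta\quad\text{for all }n,l.\tag{3}$$

Let $\pi$ range over the finite partitions of $\Omega$ into sets of positive measure, modulo null sets, and put
$$S(x,\pi)=\sum_{J\in\pi}P(J)\operatorname*{ess\,sup}_JT^*x.$$
This is subadditive in $x$. Under refinement of $\pi$ it decreases to $\int T^*x\,dP=0$.

Fix $\pi$. Approximating its members by sets that depend on finitely many coordinates, we see that the average over $l$ of $\sum_{J\in\pi}|P(J\mid\omega_n=l)-P(J)|$ tends to $0$ as $n\to\infty$. Choose $n$ and $l$ for which this sum is less than $\delta/\|T\|$, and let $x_\pi\in B_{E^*}$ norm $b(\{\omega_n=l\})$. By (3),
$$2\delta<\sum_{J\in\pi}P(J\mid\omega_n=l)\operatorname*{ess\,sup}_JT^*x_\pi\le S(x_\pi,\pi)+\delta.$$

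Take an ultrafilter on the partitions that contains, for each $\pi$, the set of its refinements. All limits below are along this ultrafilter. Let $x_\infty$ be the weak\* limit of $x_\pi$, and put
$$z_\pi=\tfrac12(x_\pi-x_\infty)\in B_{E^*},\qquad s(J)=\lim_\pi\operatorname*{ess\,sup}_JT^*z_\pi.$$
If $\pi$ refines $\pi_0$, then $2S(z_\pi,\pi_0)\ge2S(z_\pi,\pi)\ge\delta-S(x_\infty,\pi)$. Hence
$$\sum_{J\in\pi_0}P(J)s(J)\ge\delta/2\quad\text{for every }\pi_0.\tag{4}$$

There is a set $A$ of positive measure such that $s(J)>\delta/4$ for all $J\subset A$ of positive measure. Otherwise, by exhaustion, finitely many disjoint sets with $s(J)\le\delta/4$ would cover all but an arbitrarily small part of $\Omega$. Since $s\le\|T\|$, this would contradict (4).

Finally, $\langle b(A),z_\pi\rangle\to0$. So, given $J_1,\dots,J_n$, a suitable $z_\pi$ satisfies the conclusion with $\eta=\delta/8$. $\square$

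**Density Theorem.** *A Banach space $E$ is strongly regular if and only if the following holds: whenever a bounded convex set $C\subset E$ and a convex set $G\subset E^{**}$ have the same weak\* closure, $C$ lies in the norm closure of $G$.*

**Proof.** Let $E$ be strongly regular. We may assume that $C$ is closed. Given $a\in C$ and $\varepsilon>0$, (F1) provides weak\* open half-spaces $H_i$ of $E^{**}$ meeting $C$, and convex coefficients $\lambda_i$, such that $\sum\lambda_i(C\cap H_i)\subset a+\varepsilon B_E$. Each $H_i$ contains a point $u_i\in G$, and $u_i$ lies in the weak\* closure of $C\cap H_i$. Hence $\|\sum\lambda_iu_i-a\|\le\varepsilon$.

Now suppose that $E$ is not strongly regular. Take $T$, $A$ and $\eta$ from Lemma 2, and consider the separable bounded set
$$C=\operatorname{conv}\{b(J):J\subset A,\ P(J)>0\}.$$
We construct a convex subset $G$ of the weak\* closure of $C$, at positive distance from a point $a\in C$, such that every $x\in E^*$ has the same infimum on $G$ as on $C$. By the Hahn–Banach theorem, $C$ and $G$ then have the same weak\* closure.

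If $C$ is not SCD, apply Lemma 1 in the closed linear span of $C$, whose bidual embeds canonically in $E^{**}$. Let $G$ be the convex hull of the points $u_z$. The infima agree by (i), and $\operatorname{dist}(a,G)\ge\delta$ by (ii).

If $C$ is SCD, take slices $S_k=\{c\in C:\langle c,x_k\rangle<\alpha_k\}$ such that every slice contains one of them, and put $a=b(A)$. The set $J_k^{k-1}=A\cap\{T^*x_k<\alpha_k\}$ has positive measure, and $b(J)\in S_k$ for all its subsets $J$ of positive measure. For $n=1,2,\dots$, Lemma 2 gives $z_n\in B_{E^*}$ such that all the sets
$$J_k^n=J_k^{n-1}\cap\{T^*z_n>\langle a,z_n\rangle+\eta\}\qquad(k\le n)$$
have positive measure. Let $u_k$ be a weak\* cluster point of $(b(J_k^n))_{n\ge k}$, and let $G$ be the convex hull of the $u_k$.

Since $u_k$ lies in the weak\* closure of $S_k$, the infima agree. Since the sets $J_k^n$ decrease with $n$, we have $\langle u_k-a,z_n\rangle\ge\eta$ whenever $n\ge k$. Therefore $\operatorname{dist}(a,G)\ge\eta$. $\square$

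Two more lemmas deal with sets that are not bodies. The first produces counterexamples in which $Y$ is compact.

**Lemma 3.** *Let $X$ be compact, and let $q$ and $\varphi_z\le q$ $(z\in X)$ be uniformly bounded concave functions on $X$. Suppose that $m=\inf_z\varphi_z$ is upper semicontinuous, that $\sup_Xm<\sup_Xq$, and that*
$$\sup_U\min_{z\in Z}\varphi_z=\sup_Uq\tag{5}$$
*for every nonempty open $U\subset X$ and every nonempty finite $Z\subset X$. Then $X$ does not have* (M$_c$).

**Proof.** Let $K=X^{\mathbb N}$. Define $\gamma:K\to X$ by $\gamma(t)=z$ if the sequence $t$ is eventually equal to $z$, and arbitrarily otherwise. Every fibre of $\gamma$ is dense in $K$. Let $Y$ be the weak\* compact set of Radon probability measures on $K$, and put
$$f(x,\nu)=q(x)+\sum_{t\in K}\nu(\{t\})\big(\varphi_{\gamma(t)}(x)-q(x)\big).$$
This function is bounded and affine in $\nu$. Each $f(\cdot,\nu)$ is a countable convex combination of $q$ and the $\varphi_z$, so it is concave and lies between $m$ and $q$.

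The finitely supported measures carried by $\gamma^{-1}(z)$ are dense in $Y$, and for them $f(\cdot,\nu)=\varphi_z$. Hence $\inf_{\nu\in V}f(\cdot,\nu)=m$ for every nonempty open $V$.

Given $\nu$ and $\varepsilon>0$, truncating the sum gives a finite $Z$ with $f(\cdot,\nu)\ge\min_{z\in Z}\varphi_z-\varepsilon$. By (5), $\sup_{x\in U}f(x,\nu)=\sup_Uq$, independently of $\nu$.

Thus $f$ is marginally u.s.c./l.s.c., and $\sup_X\inf_Yf=\sup_Xm<\sup_Xq=\inf_Y\sup_Xf$. $\square$

**Lemma 4.** *A compact convex set $X$ with property* (M$_c$) *is affinely homeomorphic to a body.*

**Proof.** For $z\in X$, let $\varphi_z$ equal $1$ on
$$I_z=\{tz+(1-t)w:0<t\le1,\ w\in X\}$$
and $0$ elsewhere. It is concave, because a proper convex combination of a point of $I_z$ with any point of $X$ lies in $I_z$. If $\bar z$ is the mean of a finite set $Z$, then the dense set $I_{\bar z}$ is contained in every $I_z$ with $z\in Z$. So (5) holds with $q=1$.

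By Lemma 3, $\inf_z\varphi_z$ cannot vanish identically, so some $x_0$ belongs to every $I_z$. For each $z\in X$ there is then $t>0$ with $x_0-t(z-x_0)\in X$.

Let $E$ be the space of continuous affine functions on $X$ vanishing at $x_0$, with the supremum norm. Evaluation identifies $X$ with a weak\* compact convex subset of $E^*$, and $x_0$ with $0$. By the bipolar theorem, $B_{E^*}=\operatorname{conv}(X\cup-X)$. Every point of $-X$ has a positive multiple in $X$, so $X$ is absorbing. By Baire's theorem, it is a norm neighbourhood of $0$. $\square$

**Proof of the Characterization Theorem.** By Lemma 4, it suffices to show that a body $X\subset E^*$ has (M) exactly when $E$ is strongly regular. After a translation and a dilation, assume that $B_{E^*}\subset X$.

Suppose that $E$ is not strongly regular. By the Density Theorem and a translation, there are bounded convex sets $C\subset E$ and $G\subset E^{**}$ with the same weak\* closure such that $0\in C$ and $\operatorname{dist}(0,G)>0$. On $X\times G$, the bounded function $f(x,u)=\langle u,x\rangle$ is marginally u.s.c./l.s.c. by $(*)$, and
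$$\sup_X\inf_Gf=\sup_{x\in X}\inf_{c\in C}\langle c,x\rangle=0<\operatorname{dist}(0,G)\le\inf_G\sup_Xf.$$

Conversely, let $E$ be strongly regular. Let $f$ be concave-convex and marginally u.s.c./l.s.c., with $|f|\le M$ and $M>0$. Fix $r>v=\sup_X\inf_Yf$ and $0<\theta<\theta'<1$. Let $p$ be the Minkowski functional of $X$, which is Lipschitz and weak\* lower semicontinuous. On $E^*$ define
$$q=M-2M\,\frac{p-\theta}{\theta'-\theta},\qquad
\psi_y=\begin{cases}\min\{f(\cdot,y),q\}&\text{on }X,\\ q&\text{off }X.\end{cases}$$
Then $\psi_y=f(\cdot,y)$ on $\theta X$, and $\psi_y=q\le-M$ where $p\ge\theta'$. So $\psi_y$ is locally concave, hence concave. It is locally bounded, hence norm continuous.

The concave function $m=\inf_y\psi_y$ satisfies $m\le v$, and $m-q$ is bounded. It is also weak\* upper semicontinuous. Indeed, $\{m\ge\alpha\}$ equals $\{q\ge\alpha\}$ if $\alpha\le-M$, and otherwise it equals $\{x\in X:q(x)\ge\alpha,\ \inf_Yf(x,\cdot)\ge\alpha\}$.

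Consider the convex sets of affine majorants
$$C_0=\{(a,\alpha)\in E\times\mathbb R:a+\alpha\ge m\},$$
$$G_0=\{(u,\alpha)\in E^{**}\times\mathbb R:u+\alpha\ge\psi\text{ for some }\psi\in\operatorname{conv}\{\psi_y:y\in Y\}\}.$$
For $x\in E^*$ and $t\in\mathbb R$, the form $(u,\alpha)\mapsto\langle u,x\rangle+t\alpha$ has the same infimum on both sets:

- If $t>0$, both infima equal $t\,m(x/t)$. This is because $m$ is the infimum of its weak\* continuous affine majorants, and each $\psi_y$ is the infimum of its norm continuous ones.
- If $t=0$, let $t\downarrow0$ in the previous case, using that $\alpha\ge m(0)$ on both sets.
- If $t<0$, both infima are $-\infty$.

Thus $C_0$ and $G_0$ have the same weak\* closure. This remains true after intersecting with the open set $\{\alpha<r\}$ and projecting to $E^{**}$. Call the resulting convex sets $C\subset E$ and $G\subset E^{**}$. The set $C$ is bounded, since $q$ is Lipschitz and $m-q$ is bounded. It contains $0$, since $(0,v)\in C_0$.

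By the Density Theorem, $G$ has elements of arbitrarily small norm. So, for every $\varepsilon>0$, some convex combination $\sum\lambda_i\psi_{y_i}$ is at most $r+\varepsilon$ on the bounded set $X$. With $y=\sum\lambda_iy_i$ we get, for all $x\in X$,
$$\theta f(x,y)-(1-\theta)M\le f(\theta x,y)\le\sum\lambda_i\psi_{y_i}(\theta x)\le r+\varepsilon.$$
Letting $\varepsilon\to0$, $r\to v$ and $\theta\to1$ gives $\inf_Y\sup_Xf\le v$. $\square$

**Proof of the Compact Case Theorem.** The first assertion is Lemma 4. For the others, assume that $2B_{E^*}\subset X$.

(a) Only the case where $E$ contains no copy of $\ell^1$ remains. Let $Y$ be compact, and let $f$ be concave-convex and marginally u.s.c./l.s.c., with $|f|\le M$. Fix $s<\inf_Y\sup_Xf$, $\varepsilon\in(0,1)$ and $y_0\in Y$. We find one point of $X$ that does well against all $y$ near $y_0$, in the spirit of Reny's payoff security [7].

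The set $R=\{x\in X:f(x,y_0)>s\}$ is nonempty and convex. Applying (F2) to its weak\* closure, we find open sets $U_1,\dots,U_n\subset X$ meeting $R$, and convex coefficients $\lambda_i$, such that $R'=\sum\lambda_i(R\cap U_i)$ has diameter at most $\varepsilon$.

Put $\beta_i=\sup_{U_i}f(\cdot,y_0)>s$, and choose $t\in(0,1)$ so small that $\beta_i-t(M-s)/(1-t)>s$ for all $i$. By marginal lower semicontinuity, for every $y$ in some neighbourhood $V$ of $y_0$ there are $x_i\in U_i$ with
$$(1-t)\beta_i+ts<f(x_i,(1-t)y_0+ty)\le(1-t)f(x_i,y_0)+tf(x_i,y).$$
From $f(x_i,y_0)\le\beta_i$ we get $f(x_i,y)>s$. From $f(x_i,y)\le M$ we get $f(x_i,y_0)>s$. Hence $x_y=\sum\lambda_ix_i$ belongs to $R'$ and satisfies $f(x_y,y)>s$.

Fix $\bar x\in R'$. Then $(1-\varepsilon)\bar x=(1-\varepsilon)x_y+\varepsilon w$ with $\|w\|\le1$, and so
$$f((1-\varepsilon)\bar x,y)\ge s':=(1-\varepsilon)s-\varepsilon M\qquad(y\in V).\tag{6}$$

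Let $g(x,\cdot)$ be the lower semicontinuous envelope of $f(x,\cdot)$. Then $g\le f$, and $g$ is convex in $y$. It is concave in $x$, being an increasing limit of infima of concave functions. Since $y_0$ was arbitrary, (6) gives $\inf_Y\sup_Xg\ge s'$. By (F4),
$$\sup_X\inf_Yf\ge\sup_X\inf_Yg\ge s'.$$
Now let $\varepsilon\to0$ and $s\to\inf_Y\sup_Xf$.

(b) Apply Lemma 1 to a bounded convex set $C$ that is not SCD. After translating and rescaling $C$, we have $a=0$ and $C\subset B_E$. Hence $\|u_z\|\le1$ and $\delta\le1$.

Let $H\subset B_{E^*}$ be the weak\* closed convex hull of $Q$. The norm distance $d(x)$ from $x$ to $H$ is attained, and $d$ is convex and weak\* lower semicontinuous. On $X$ put
$$q=\delta-3d,\qquad\varphi_z=\min\{u_z,q\}\quad(z\in X).$$
By Lemma 1(i),
$$\inf_z\varphi_z(x)=\min\Big\{\inf_{c\in C}\langle c,x\rangle,\ q(x)\Big\}.$$
This function is upper semicontinuous and nonpositive, whereas $\sup_Xq=\delta$. By Lemma 3, it remains to check (5). Let $Z\subset X$ be finite, let $U\subset X$ be open, and let $x\in U$.

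If $d(x)\ge1$, then $q(x)\le-2d(x)\le-\|x\|$, and so $\varphi_z(x)=q(x)$ for all $z$.

If $d(x)<1$, write $x=w+e$ with $w\in H$ and $\|e\|=d(x)$. The convex set $\{w'\in H:\langle u_z,w'\rangle\ge\delta\text{ for all }z\in Z\}$ is dense in $H$, by Lemma 1(ii). Since $H+e\subset2B_{E^*}\subset X$, this set contains a point $w'$ with $w'+e\in U$. For $z\in Z$ we have
$$\langle u_z,w'+e\rangle\ge\delta-d(x)\ge q(x)\qquad\text{and}\qquad q(w'+e)\ge q(x).$$

In both cases $\sup_U\min_{z\in Z}\varphi_z\ge q(x)$, which proves (5). $\square$

## References

[1] A. Avilés, V. Kadets, M. Martín, J. Merí and V. Shepelska, *Slicely countably determined Banach spaces*, Trans. Amer. Math. Soc. **362** (2010), 4871–4900.

[2] R. C. Bassanezi and G. H. Greco, *A minimax theorem for marginally upper/lower semicontinuous functions*, Topol. Methods Nonlinear Anal. **5** (1995), 249–253.

[3] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. **39** (1953), 42–47.

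[4] N. Ghoussoub, G. Godefroy, B. Maurey and W. Schachermayer, *Some topological and geometrical structures in Banach spaces*, Mem. Amer. Math. Soc. **70** (1987), no. 378.

[5] G. H. Greco and C. D. Horvath, *A topological minimax theorem*, J. Optim. Theory Appl. **113** (2002), 513–536.

[6] G. H. Greco and M. P. Moschen, *A minimax inequality for marginally semicontinuous functions*, Minimax Theory and Applications (B. Ricceri and S. Simons, eds.), Kluwer, Dordrecht, 1998.

[7] P. J. Reny, *On the existence of pure and mixed strategy Nash equilibria in discontinuous games*, Econometrica **67** (1999), 1029–1056.

[8] S. Simons, *Maximinimax, minimax, and antiminimax theorems and a result of R. C. James*, Pacific J. Math. **40** (1972), 709–718.

[9] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.
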